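# Randomized Allocation and the Horizon Cost of Optimal Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many generative samples are needed to estimate the optimal $Q$-function of a time-inhomogeneous Markov decision process with $S$ states, $A$ actions and horizon $H$, to accuracy $\epsilon$ in the $\ell_\infty$-norm. Existing methods use about $SAH^4/\epsilon^2$ samples, while variance calculations suggest that $SAH^3/\epsilon^2$ should suffice. We show that neither rate is correct in general, because the exponent of $H$ depends on the number of states. If $S=o(\log H/\log\log H)$, the minimax sample size is $SAH^{3+o(1)}/\epsilon^2$. It is attained by drawing the sample sizes at random, with no assumption on gaps or mixing. In contrast, deterministic allocations need $H^{4-o(1)}/\epsilon^2$ samples even with two states, and so does finding a near-optimal policy. If $S\ge\log H$, every procedure, however adaptive, needs $SAH^{3+c}/\epsilon^2$ samples for a universal $c>0$. Our upper bound is instance-dependent and comes with a data-dependent rule for when to stop sampling.

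## 1 Introduction

A confidence region for the optimal values of a Markov decision process (MDP) tells its user how much can be achieved, and how far a given policy falls short. Such regions are harder to build than regions for a fixed policy. Under a fixed policy, the sampling errors at different time steps largely cancel. Under optimization, the maximum at each step favors the actions whose values were overestimated, and these biases add up.

This difference appears in the work of Khamaru, Xia, Wainwright and Jordan [1]. Their confidence regions for policy evaluation match a local minimax variance. For optimal values they use a conservative bound, the horizon times the largest one-step standard deviation, and they leave its improvement open.

When the dynamics vary with time, a full factor of the horizon is at stake, even in the worst case. If errors cancel, $SAH^3/\epsilon^2$ samples suffice. If they add, the count is $SAH^4/\epsilon^2$. We ask whether the accumulated bias is a real statistical cost once the samples can be allocated freely. The answer changes when the number of states is about $\log H$.

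### 1.1 Related work

For discounted MDPs, estimating $Q^\star$ and learning a policy have the same minimax rate up to logarithms [3, 4, 6]. For time-inhomogeneous MDPs, the best upper bound for $Q^\star$ that we know of is $\widetilde O(SAH^4/\epsilon^2)$, which comes from policy learning [4, 5]. Evaluating a fixed policy is cheaper by a factor of $H$ [7]. The local minimax variance for $Q^\star$ was identified in [2] and attained there under gap or Lipschitz conditions. In linear contextual bandits, the optimal value can be easier to estimate than the optimal policy, with the saving in the dimension [8].

We use several ideas from elsewhere.

- Lower bounds for nonsmooth functionals by moment matching come from [9, 10].
- The upper bound uses randomized multilevel Monte Carlo [11, 12] and the recentering device of [4]. Multilevel methods handle nested expectations of a given, fixed depth [13]. An MDP has $H$ nested maxima, and we show that the effective depth is governed by $S$.
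- The closest algorithmic precedents are Newman's tester for bounded-width branching programs [14] and the hierarchical sampling of Andoni, Krauthgamer and Onak [15].
- Measuring hardness by information per expected query follows Ben-David and Blais [16]. Theorem 3 uses secret sharing from linear codes [17].

### 1.2 Contributions

Theorem 1 gives a confidence region for $Q^\star$ whose cost is governed by the total variance along a trajectory. Its overhead is $H^{o(1)}$ when there are few states. In that regime it improves the $H^4$ rate by a factor $H^{1-o(1)}$. Proposition 1 shows that this gain is impossible for policy learning and for deterministic allocations.

Theorem 2 shows that the overhead must grow exponentially in $S$ until it becomes a power of $H$. Together, the two theorems locate the range of $S$ in which the horizon exponent equals three, up to a factor of $\log\log H$.

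Theorem 3 concerns procedures that sample all state-action pairs of a time step together. For these, the exponent tends to four when $S$ and $A$ are large powers of $H$.

Section 2 sets up the problem, and Sections 3 and 4 state the results. Proofs are in Section 5 and the appendices. Section 6 describes what remains open.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$ and $\operatorname{span}(v)=\max_x v(x)-\min_x v(x)$. Inequalities and maxima between vectors are entrywise, and a scalar added to a vector is added to every entry. The indicator vector of a set $E$ is $\mathbf 1_E$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Some background

### 2.1 Finite-horizon Markov decision processes

We index time by the number $t\in[H]$ of steps remaining, with $H\ge2$. Taking action $a\in[A]$ in state $x\in[S]$ at step $t$ produces a reward $R\in[0,1]$ with mean $r_t(x,a)$ and a next state $X'\sim P_t(\cdot\mid x,a)$. The optimal values satisfy
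$$V_0^\star=0,\qquad Q_t^\star=r_t+P_tV_{t-1}^\star,\qquad V_t^\star(x)=\max_aQ_t^\star(x,a).$$

Let $\sigma_t^2(x,a)=\operatorname{Var}(R+V^\star_{t-1}(X'))$. Let $\mathcal V_t$ be the optimal value function when the rewards are replaced by $\sigma^2$. The *total variance* is $\mathcal V=\max_{t,x}\mathcal V_t(x)$.

Each triple $(t,x,a)$ is visited at most once, so $\mathcal V$ dominates the finite-horizon analogue of the local minimax variance of [2]. Moreover,
$$\mathcal V\le\min\{H\sigma_{\max}^2,\ 3H^2\},\tag{1}$$
where $\sigma_{\max}=\max\sigma_t(x,a)$. The second bound follows by summing, along any policy, the inequality
$$\sigma_t^2\le 2H+\big[P_t(V^\star_{t-1})^2-(V_t^\star)^2\big]+2H\big[V_t^\star-P_tV^\star_{t-1}\big].$$

### 2.2 Generative observation model

A procedure repeatedly chooses a triple $(t,x,a)$ and observes an independent draw of $(R,X')$. Its choices and its stopping time may be randomized and may depend on past observations. It is *stepwise* if it always samples all $SA$ triples of a step together.

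Let $N^\star$ be the smallest worst-case expected sample size among procedures that, on every MDP, return $\widehat Q$ with $\|\widehat Q-Q^\star\|_\infty\le\epsilon$ with probability at least $0.9$. Throughout, $\epsilon\in(0,1]$.

The following benchmarks are proved by standard methods in Appendix B.

**Proposition 1.** *Let $S,A\ge2$ and $H\ge C$, and require success probability $0.9$ on every MDP.*

*(a) Finding an $\epsilon$-optimal deterministic policy takes at least $cH^4/\epsilon^2$ expected samples.*

*(b) If the sample size of each triple is deterministic, then estimating $Q^\star$ to accuracy $\epsilon$ takes at least $cH^4/(\epsilon^2\log^2H)$ samples.*

## 3 Confidence regions for optimal $Q$-functions

Given $\delta\in(0,1)$, define
$$\Lambda=S+\log\frac{2AH}{\epsilon\delta},\qquad \kappa=\exp\Big\{C\Big(\sqrt{S\log H\log\Lambda}+S\log\Lambda\Big)\Big\}.$$

**Theorem 1.** *There is a stepwise procedure with the following guarantees on every MDP.*

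*(a) Its output satisfies $\|\widehat Q-Q^\star\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

*(b) Its expected number of samples is at most*
$$\kappa\,SAH\Big(\frac{\mathcal V}{\epsilon^2}+\frac{H^2}{\epsilon}\Big)\ \le\ 4\kappa\,\frac{SAH^3}{\epsilon^2}.$$

The proof is in Section 5.1.

The procedure is not told $\mathcal V$, and it allows arbitrary ties between actions. We have $\kappa=H^{o(1)}$ whenever $S\log\Lambda=o(\log H)$. The finite-horizon analogue of the conservative bound in [1] calls for $H^2\sigma_{\max}^2/\epsilon^2$ samples per triple. By (1), the leading term here is at most $\kappa H\sigma_{\max}^2/\epsilon^2$.

The worst-case bound needs no adaptivity. If the variance estimate below is replaced by its worst-case bound, all sample sizes can be drawn before any data are seen. By Proposition 1(b), they cannot be deterministic.

### 3.1 Tracking a noisy dynamic program

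A *program of width $k$* has steps $t=1,2,\dots$ and states $[k]$. At each step, every state has a finite nonempty set of actions. An action $a$ has a known probability vector $p_a$ on $[k]$, a known noise level $\sigma_a\ge0$, and a hidden reward $r_a\in\mathbb R$.

A *query* to a step at *precision* $n$ returns all rewards of that step, each with error at most $\sigma_a/\sqrt n$. The answers are fixed in advance and are otherwise arbitrary.

For $\lambda\in\mathbb R$, define
$$T_t^\lambda v(x)=\max_a\{r_a+\lambda\sigma_a^2+\langle p_a,v\rangle\},\qquad T^\lambda_{s,t}=T_t^\lambda\circ\cdots\circ T_{s+1}^\lambda .$$
These maps are nondecreasing and jointly convex in $(v,\lambda)$, and they commute with adding a constant to $v$.

For $\lambda>0$, a sequence $U$ is an *upper $\lambda$-solution* if $U_t\ge T_t^{-\lambda}U_{t-1}$. A sequence $L$ is a *lower $\lambda$-solution* if $L_t\le T_t^{\lambda}L_{t-1}$. A *$\lambda$-path* is a sequence that is both. A sequence is *$(\lambda,\theta)$-consistent* if it is uniformly within $\theta$ of some upper $\lambda$-solution and of some lower $\lambda$-solution.

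A *tracker* receives a vector $\widehat V_0$ and is shown the steps one at a time. After seeing step $t$, it draws a fresh random seed, may query any steps seen so far, and outputs $\widehat V_t$. The description of step $t$ may depend on its earlier seeds and on independent randomness.

**Proposition 2.** *Let $k,q\ge1$ and $d\ge0$ be integers, $K=2^q$, $\iota\ge1$ and $\lambda,\theta>0$. There is a tracker for programs of width $k$ and length $K^d$ such that:*

*(a) its output is $(\lambda,\theta)$-consistent, except with probability $(4^{k+1}K^3)^{k+d}e^{-\iota}$;*

*(b) its queries depend only on its parameters and seeds;*

*(c) the largest precision requested at any given step has expectation at most $K^k(Cq^4\iota)^{k+d}/(\lambda\theta)$, and never exceeds $(CKq^2\iota)^{k+d}/(\lambda\theta)$.*

The proof, in Section 5.2, has two parts. Trackers of width $k-1$ determine the differences between the values of the $k$ states. What remains is one scalar offset per step, and multilevel sampling removes its bias.

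### 3.2 The estimation procedure

Set $\iota=C\Lambda^2$, $n_0=H^2/\epsilon$, $q=\lceil\sqrt{\log H\log\Lambda/S}\,\rceil$ and $d=\lceil q^{-1}\log_2H\rceil$. Start with the pilot estimate $V^\circ=0$. For $i=\lceil\log_2(H/\epsilon)\rceil,\dots,1,0$, run the following epoch with target $\eta=2^i\epsilon$ and fresh data.

1. Draw $\lceil C\iota n_0\rceil$ samples at every triple. Let $\widehat P$ be the empirical transition kernel. Let $\widehat\sigma$ be $\sqrt\epsilon$ plus the sample standard deviation of $R+V^\circ_{t-1}(X')$.
2. Let $\widehat{\mathcal V}$ be the largest optimal value for transitions $\widehat P$ and rewards $\widehat\sigma^2$. Put $\theta=\eta/8$ and $\lambda=\theta/\widehat{\mathcal V}$.
3. Run the tracker for $H$ steps from $\widehat V_0=0$, on the program with transitions $\widehat P$, noise levels $\widehat\sigma$ and hidden rewards $\tilde r_t=r_t+(P_t-\widehat P_t)V^\circ_{t-1}$. To answer a query at precision $n$, round $\max(n,n_0)$ up to a power of two $n'$. Then average $R+V^\circ_{t-1}(X')-\widehat P_tV^\circ_{t-1}$ over the first $\lceil C\iota n'\rceil$ samples of a second sample stream at each triple of that step.
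4. Replace $V^\circ_t$ by the output $\widehat V_t$, clipped to $[0,t]$.

After the last epoch, return $\widehat Q_t=\hat r_t+\widehat P_t\widehat V_{t-1}$, where $\hat r_t$ is that epoch's answer at precision $1/(\lambda\theta)$.

## 4 Lower bounds for adaptive procedures

The dependence on $S$ in Theorem 1 cannot be made polynomial.

**Theorem 2.** *Let $A\ge2$. For every integer $d$ with $1\le d\le\min\{S-2,\ c\log H\}$,*
$$N^\star\ \ge\ \frac{SAH^3}{\epsilon^2}\Big(\frac{c\log H}{d}\Big)^d .$$

The proof is in Section 5.3. Taking $d=1$, or $d$ a small multiple of $\log H$, and using Theorem 1 gives the threshold.

**Corollary 1.** *Let $H\to\infty$ with $S\ge3$, $A\ge2$, and with $A$ and $1/\epsilon$ at most polynomial in $H$.*

*(a) If $S=o(\log H/\log\log H)$, then $N^\star=SAH^{3+o(1)}/\epsilon^2$.*

*(b) If $S\ge\log H$, then $N^\star\ge SAH^{3+c}/\epsilon^2$.*

By (1), part (b) rules out a general guarantee of $\widetilde O(\mathcal V/\epsilon^2+H^2/\epsilon)$ samples per triple on average. The same is therefore true with the local minimax variance in place of $\mathcal V$, for every sampling and stopping rule.

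For stepwise procedures we can also identify the exponent at the other extreme.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, if $H\ge C_\gamma$ and $S,A\ge H^{C_\gamma}$, every stepwise procedure with accuracy $\epsilon$ and success probability $0.9$ needs $SAH^{4-\gamma}/\epsilon^2$ expected samples on some MDP.*

The proof is in Section 5.4.

## 5 Proofs

### 5.1 Proof of Theorem 1

Suppose that $\|V^\circ-V^\star\|_\infty\le2\eta$ at the start of an epoch, as is true for the first epoch. Let $\sigma^\circ$ be the standard deviation of $R+V^\circ_{t-1}(X')$, so that $\sigma^\circ\le\sigma+2\eta$. By Hoeffding's inequality and (A1) in Appendix A, each of the following holds at a given triple except with probability $2e^{-\iota}$:
$$|(P_t-\widehat P_t)(V^\circ_{t-1}-V^\star_{t-1})|\le\frac\theta H,\qquad |(P_t-\widehat P_t)\mathcal V_{t-1}|\le\frac{\mathcal V}H,\qquad |\widehat\sigma-\sigma^\circ-\sqrt\epsilon|\le\frac{\sqrt\epsilon}2 .\tag{2}$$
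With the same failure probability, Bernstein's inequality bounds the error of an answer at precision $n$ by
$$\frac{\sigma^\circ}{\sqrt n}+\frac{H}{2\sqrt{nn_0}}\le\frac{\widehat\sigma}{\sqrt n}.$$

By Proposition 2(c), only $O(\Lambda^2)$ rounded precisions can occur. Also $\log (4^{S+1}K^3)^{S+d}=O(\Lambda^2)$. Hence all these events hold and the tracker succeeds in every epoch, except with probability $\min\{\delta,\epsilon/H\}$.

**Accuracy.** By the first bound in (2), the exact solution $T^0_{0,t}0$ is within $\theta$ of $V_t^\star$. The vectors $T^{\pm\lambda}_{0,t}0$ are within $\lambda\widehat{\mathcal V}=\theta$ of the exact solution. Lemma 1(a) below therefore gives $\|\widehat V-V^\star\|_\infty\le4\theta\le\eta$, which continues the induction.

In the last epoch, $|\hat r-\tilde r|\le\widehat\sigma\sqrt{\lambda\theta}\le\theta$, because $\widehat\sigma^2\le\widehat{\mathcal V}$. Thus $\|\widehat Q-Q^\star\|_\infty\le6\theta\le\epsilon$.

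**Sample size.** By (2), $\widehat\sigma^2\le3\sigma^2+12\eta^2+7\epsilon$, and so $\widehat{\mathcal V}\le6\mathcal V+12H\eta^2+7H\epsilon$. It follows that
$$\frac1{\lambda\theta}=\frac{64\widehat{\mathcal V}}{\eta^2}\le C\Big(\frac{\mathcal V}{\epsilon^2}+\frac H\epsilon\Big).$$
We always have $\widehat{\mathcal V}\le CH^3$, so the failure event adds at most $CH^2/\epsilon$ to $\mathbb E[1/(\lambda\theta)]$. The tracker's seeds are independent of $\lambda$, and our choice of $q$ gives
$$\log\big[K^S(Cq^4\iota)^{S+d}\big]\le C\big(\sqrt{S\log H\log\Lambda}+S\log\Lambda\big).$$
Part (b) follows by summing over triples and over the $O(\Lambda)$ epochs. ∎

### 5.2 Proof of Proposition 2

**Lemma 1.** *Let $\widehat V$ be $(\lambda,\theta)$-consistent on a time interval containing $s$. The following hold for all later $t$ in that interval.*

*(a) $T^{-\lambda}_{s,t}\widehat V_s-2\theta\le\widehat V_t\le T^{\lambda}_{s,t}\widehat V_s+2\theta$.*

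*(b) If $\alpha\le v-\widehat V_s\le\beta$ for scalars $\alpha,\beta$, there is a $\lambda$-path $W$ with $W_s=v$ and $\alpha-2\theta\le W_t-\widehat V_t\le\beta+2\theta$.*

*Proof.* Let $L,U$ be the solutions in the definition of consistency. Put $L'=L+\alpha-\theta$ and $U'=U+\beta+\theta$. Then $L'\le U'$ and $L'_s\le v\le U'_s$. Define $W_t=\max\{L'_t,T_t^{-\lambda}W_{t-1}\}$. By induction and monotonicity, $L'_t\le W_t\le U'_t$ and $W_t\le T_t^\lambda W_{t-1}$. This proves (b), and (a) follows by taking $\alpha=\beta=0$. ∎

Let $\widehat T_t$ be the Bellman operator formed from the answer at precision $1/(\lambda\theta)$. Since $\sigma\sqrt{\lambda\theta}\le\lambda\sigma^2+\theta$,
$$T_t^{-\lambda}v-\theta\le\widehat T_tv\le T_t^{\lambda}v+\theta .\tag{3}$$
This settles the case $d=0$. We continue by induction on $k+d$.

In every auxiliary program below, each reward is either known, with noise level zero, or is an original reward of the same step plus a known number. One query to the original program therefore answers that query for all auxiliary programs.

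#### 5.2.1 Tracking up to an additive constant

**Lemma 2.** *Let $k\ge2$. Using the operators $\widehat T_t$ and $2\cdot4^k$ trackers of width $k-1$ with parameters $(\lambda,\theta/2)$, one can output $\bar V_t$ online, starting from any $\bar V_0$, with the following guarantee. If all these trackers succeed, there is a $3\lambda$-path $W$ with $\operatorname{span}(W_t-\bar V_t)\le3000\,\theta$ for all $t$.*

The idea is to follow several perturbations of the current estimate. While one of them keeps a large span, it supplies two states that let us patch together programs of smaller width. Once all of them have contracted, past errors have contracted too.

*Proof.* **Step 1: removing one state.** We first describe a subroutine. At each time $t$ it receives a vector $X_t$, a state $z_t$, and possibly a *reset* flag. Time $0$ is a reset.

The subroutine runs a tracker on the states $[k]\setminus\{z_t\}$, starting from $X_0-\theta$. Extend its output $\widehat Y_t$ by $\widehat Y_t(z_t)=X_t(z_t)-\theta$, and fix any state $y_t\ne z_t$. At step $t$, state $x$ has the following actions.

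- A stopping action moves to $y_{t-1}$ with known reward $X_t(x)-\theta-\widehat Y_{t-1}(y_{t-1})$.
- Unless $t$ is a reset, each original action $a$ is available with its mass on $z_{t-1}$ moved to $y_{t-1}$. Its reward is
$$r_a-2\lambda\sigma_a^2+p_a(z_{t-1})\big[\widehat Y_{t-1}(z_{t-1})-\widehat Y_{t-1}(y_{t-1})\big].$$

If the tracker succeeds, Lemma 1(b) gives a $\lambda$-path $Y$ of this program within $\theta$ of $\widehat Y$. Put $e_t=Y_t(y_t)-\widehat Y_t(y_t)$, and extend $Y$ by $Y_t(z_t)=\widehat Y_t(z_t)+e_t$.

Applied to $Y_{t-1}$, the stopping action has value $X_t(x)-\theta+e_{t-1}$. Action $a$ has value $r_a-2\lambda\sigma_a^2+\langle p_a,Y_{t-1}\rangle$. Thus $X_t-2\theta\le Y_t\le X_t$ at resets, and at all other times
$$X_t-2\theta\le Y_t\le\max\{X_t,T_t^{-\lambda}Y_{t-1}\},\qquad Y_t\ge T_t^{-3\lambda}Y_{t-1}\ \text{ off }z_t .\tag{4}$$

**Step 2: the algorithm.** Let $B=1000\,\theta$. For $E,F\subseteq[k]$, put $b_{EF}=0$ if $F\subseteq E$ and $b_{EF}=B$ otherwise. These numbers satisfy the triangle inequality.

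Time is divided into blocks. At the start $t_0$ of a block, set $X^E_{t_0}=\bar V_{t_0}+B\mathbf 1_E$ for every $E$, and raise the reset flag.

Write $\psi_t^E=X_t^E-X_t^\emptyset$. Let $z_t^{E,-}$ and $z_t^{E,+}$ be states at which $\psi_t^E$ is smallest and largest. For every $F$ and each of the $2\cdot2^k$ sequences $z=z^{E,\pm}$, run the subroutine on $(X^F,z)$, with output $\widehat Y^{F,z}$. For $t>t_0$, set
$$X_t^E=\widehat T_t\Big(\max_{F,z}\{\widehat Y^{F,z}_{t-1}-b_{EF}\}\Big)-2\theta,\qquad \bar V_t=X_t^\emptyset .$$

Let $t_E$ be the first $t\ge t_0$ with $\operatorname{span}(\psi_t^E)<3B/4$. The block ends at $t_1=\max_Et_E$, which exceeds $t_0$ because $k\ge2$. The next block starts at $t_1$, and its initial vectors are the ones passed to the subroutines at that time. The last block is cut off at the end of the program.

The initial values, the triangle inequality and the monotonicity of $\widehat T_t$ give $X_t^F-b_{EF}\le X_t^E$. In particular, $0\le\psi_t^E\le B$.

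**Step 3: lower solutions.** For $t_0\le t<t_1$, put $L_t^E=\max_{F,z}\{Y_t^{F,z}-b_{EF}\}$. By (3), for $t_0<t\le t_1$,
$$T_t^{-\lambda}L^E_{t-1}-4\theta\le X_t^E\le T_t^\lambda L^E_{t-1}.\tag{5}$$
Combining (4) and (5) shows that, for $t_0\le t<t_1$,
$$X_t^E-2\theta\le Y_t^{E,z}\le L_t^E\le X_t^E+4\theta .\tag{6}$$
It also shows that $Y_t^{F,z}\le T_t^\lambda L^F_{t-1}$ for $t_0<t<t_1$. Since $L^F-b_{EF}\le L^E$, we get $L_t^E\le T_t^\lambda L_{t-1}^E$. Thus $L^E$, extended by $L^E_{t_1}=X^E_{t_1}$, is a lower $\lambda$-solution on the block.

**Step 4: upper solutions.** Fix $E$ and write $z^\pm=z^{E,\pm}$. For $t_0\le t<t_E$, we have $\psi_t^E(z_t^-)\le B/4$ and $\psi_t^E(z_t^+)\ge3B/4$. With $\alpha=32\theta/B$, define
$$U'=(1-\alpha)Y^{\emptyset,z^+}+\alpha Y^{E,z^+},\qquad U''=Y^{\emptyset,z^-}+16\theta .$$
By (4) and convexity, $U'$ satisfies the upper $3\lambda$-solution inequality off $z^+$. By (4), $U''$ satisfies it off $z^-$. By (6),
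$$U'\ge X^\emptyset+22\theta>U''\ \text{ at }z^+,\qquad U'\le X^\emptyset+12\theta<U''\ \text{ at }z^- .$$

At every state, the smaller of $U'$ and $U''$ therefore satisfies the inequality. By monotonicity, $U=\min\{U',U''\}$ is an upper $3\lambda$-solution. It lies between $X^\emptyset-2\theta$ and $X^\emptyset+20\theta$. By (5) and (6), it remains an upper solution when extended by $U_{t_E}=X^\emptyset_{t_E}+26\theta$.

The same argument applies to the pair $(X^E,X^\emptyset+B)$, with $z^+$ and $z^-$ exchanged. So both $X^\emptyset$ and $X^E$ are $(3\lambda,26\theta)$-consistent on $[t_0,t_E]$. Choosing $E$ with $t_E=t_1$ shows that $X^\emptyset$ is consistent on the whole block.

**Step 5: contraction.** We build $W$ from $W_0=\bar V_0$, maintaining $\operatorname{span}(W_{t_0}-\bar V_{t_0})\le2B$ at the start of each block.

After subtracting a constant, suppose that $0\le W_{t_0}-\bar V_{t_0}\le2B$. Let $E$ be the set of states where this difference exceeds $B$. Then $0\le W_{t_0}-X^E_{t_0}\le B$. Applying Lemma 1(b) to $X^E$ extends $W$ to time $t_E$, with
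$$\operatorname{span}(W_t-\bar V_t)\le B+\operatorname{span}(\psi_t^E)+104\theta .$$
This is at most $3B$ throughout, and at most $7B/4+104\theta$ at $t_E$. Applying Lemma 1(b) to $X^\emptyset$ then extends $W$ to $t_1$, with span at most $7B/4+208\theta\le2B$. ∎

We give all trackers in Lemma 2 the *same seeds*. This is allowed, because the description of step $t$ for each of them depends only on seeds drawn before step $t$. By property (b) they make identical queries. Their number therefore affects the failure probability but not the cost.

#### 5.2.2 Recovering the constant

Let $\theta'=\theta/K$. Lemma 2, with rescaled parameters, provides $\bar V$ with $\bar V_0=\widehat V_0$ and a $\lambda$-path $W$ such that $\operatorname{span}(W_t-\bar V_t)\le\theta'$. For $k=1$, any sequence $\bar V$ has this property. Define
$$\varphi_t(v)=\max_x\,(v-\bar V_t)(x),\qquad J_tv=\max\{v,\ \bar V_t+\varphi_t(v)-\theta'\}.$$
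Then $J_tW_t=W_t$, and $\varphi_t(v)-\theta'\le J_tv-\bar V_t\le\varphi_t(v)$ for every $v$.

The operators $\widetilde T_t^\nu=T_t^\nu\circ J_{t-1}$ belong to an *augmented program* of width $k$. Its actions are an original action together with a rule that redirects each next state $x$ to some state $y$. Redirecting to $y\ne x$ earns the known reward $\bar V_{t-1}(x)-\bar V_{t-1}(y)-\theta'$.

For $s<t$, the function $f_{s,t}(\nu)=\varphi_t(\widetilde T^{-\nu}_{s,t}\bar V_s)$ is convex and nonincreasing. For every $v$,
$$f_{s,t}(\nu)-\theta'\le\varphi_t(\widetilde T^{-\nu}_{s,t}v)-\varphi_s(v)\le f_{s,t}(\nu).\tag{7}$$

Let $U_0=\bar V_0$ and $U_t=J_tT_t^{-6\lambda}U_{t-1}$. This is an upper $6\lambda$-solution of the original program. Put $u_t=\varphi_t(U_t)$ and $w_t=\varphi_t(W_t)$. By (7),
$$u_t-u_s\le f_{s,t}(6\lambda),\qquad f_{s,t}(\nu)\le w_t-w_s+\theta'\quad\text{for }\nu\ge\lambda.\tag{8}$$

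We will construct scalars $\hat w_t$ online so that, with $\Theta=Cq^2\iota\theta$ and for all $s<t$,
$$u_t-u_s-\Theta\ \le\ \hat w_t-\hat w_s\ \le\ 2(w_t-w_s)-(u_t-u_s)+\Theta .\tag{9}$$

This suffices. By joint convexity,
$$2W_t\le2T_t^\lambda W_{t-1}\le T_t^{-6\lambda}U_{t-1}+T_t^{8\lambda}(2W_{t-1}-U_{t-1}),$$
so $2W-U$ is a lower $8\lambda$-solution. Hence
$$U_t+\max_{s\le t}(\hat w_s-u_s)\qquad\text{and}\qquad 2W_t-U_t+\min_{s\le t}(\hat w_s-2w_s+u_s)$$
are upper and lower $8\lambda$-solutions, respectively. By (9), both are within $\Theta+2\theta$ of the output $\widehat V_t=\bar V_t+\hat w_t$.

**Construction.** Split time into $K$ segments of length $K^{d-1}$, and consider one segment $(t_0,t_1]$. Put $\theta_j=2^{-j}\theta$. For $0\le i,j\le q$, *run $(i,j)$* is an independent tracker for the augmented program on this segment. It starts from $\bar V_{t_0}$, has its rewards lowered by $2\nu\sigma_a^2$, and uses the parameters
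$$(\nu,\tau)=(2^i\lambda,\ 2^{-i}\theta_j/4).$$
Let $G_{ij}$ be $\varphi_{t_1}$ of its final output, minus $2\tau$. If the run succeeds, Lemma 1(a) and (8) give
$$f_{t_0,t_1}(3\cdot2^i\lambda)-2^{-i}\theta_j\ \le\ G_{ij}\ \le\ w_{t_1}-w_{t_0}+\theta'.\tag{10}$$

Set $F_{-1}=G_{00}$. For $0\le j\le q$, let $F_j$ be $\max_iG_{ij}$ clipped to $[F_{j-1},F_{j-1}+\theta_j]$. At time $t_1$, draw a level $I\in\{0,\dots,q\}$ with $\mathbb P(I\ge j)=2^{-j}$. Execute only the runs with $j\le I$, and form
$$\widehat F=F_0+\sum_{j=1}^I2^j(F_j-F_{j-1}).$$

Run $(0,0)$ is executed online. Let $\zeta_t$ be $\varphi_t$ of its output at time $t$. We set $\hat w_0=0$ and
$$\hat w_t=\hat w_{t_0}+\zeta_t\quad(t_0<t<t_1),\qquad \hat w_{t_1}=\hat w_{t_0}+\widehat F .$$

**A variance bound.** For the analysis, regard all runs as executed before $I$ is drawn. Then $\widehat F$ has conditional mean $F_q$, and $|\widehat F-F_q|\le q\theta$.

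Suppose that all runs succeed, and write $f=f_{t_0,t_1}(6\lambda)$. By convexity, there is $g\ge0$ such that $f_{t_0,t_1}(3\cdot2^i\lambda)\ge f+(2-2^i)g$ for every $i$. Define
$$\Gamma_{-1}=g-\theta,\qquad \Gamma_j=\max_{0\le i\le q}\{(2-2^i)g-2^{-i}\theta_j\}.$$
Since $\Gamma_j\le\Gamma_{j-1}+\theta_j$, induction and (10) give $F_j\ge f+\Gamma_j$. In particular,
$$h:=F_q-f+2\theta'\ \ge\ g+\theta' .$$

We claim that $F_j-F_{j-1}\le6\sqrt{h\theta_j}$ for $j\ge1$. If $h\ge\theta_j$, this follows from the clipping. Otherwise choose $i$ with $2^i\le\sqrt{\theta_j/h}<2^{i+1}$. This $i$ lies in $[0,q]$ because $h\ge\theta'$, and it shows that $\Gamma_{j-1}\ge-5\sqrt{h\theta_j}$. Hence
$$F_j-F_{j-1}\le F_q-F_{j-1}\le h+5\sqrt{h\theta_j}\le6\sqrt{h\theta_j}.$$
Each term of the sum defining $\widehat F$ thus has $L^2$-norm at most $6\sqrt{h\theta}$. The conditional variance of $\widehat F$ is therefore at most $36q^2\theta h$.

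**Proof of (9).** Apply (A2), with $\beta=1/(36q^2\theta)$, to each range of consecutive segments. Except with probability $2K^2e^{-\iota}$, if all runs succeed then every such range satisfies
$$\Big|\sum(\widehat F-F_q)\Big|\le\sum h+36q^2\iota\theta .$$
By (8) and (10), each segment satisfies
$$F_q-h\ge u_{t_1}-u_{t_0}-2\theta',\qquad F_q+h\le2(w_{t_1}-w_{t_0})-(u_{t_1}-u_{t_0})+4\theta' .$$
Since $K\theta'=\theta$, this proves (9) when $s$ and $t$ are segment endpoints.

For $s<t$ in one segment, Lemma 1(a), (7) and (8) give
$$u_t-u_s-2\theta\le\zeta_t-\zeta_s\le w_t-w_s+2\theta\le2(w_t-w_s)-(u_t-u_s)+3\theta .$$
Also $|\widehat F-\zeta_{t_1}|\le(q+1)\theta$. A general interval consists of whole segments and at most two partial ones, so (9) follows.

#### 5.2.3 Completing the induction

The output is $(8\lambda,\Theta+2\theta)$-consistent, so we rescale $\lambda$ and $\theta$ accordingly. The queries depend only on the seeds.

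Let $\omega(k,d)/(\lambda\theta)$ bound the expected largest precision at a step. A run at level $j$ has $\nu\tau=2^{-j}\lambda\theta/4$ and is executed with probability $2^{-j}$. With $\omega(0,d)=\omega(k,0)=1$, we obtain
$$\omega(k,d)\le Cq^4\iota\,\big[K\,\omega(k-1,d)+\omega(k,d-1)\big].$$
Each recursive call increases the precision by a factor of at most $CKq^2\iota$. These two facts give (c).

If $\phi(k,d)e^{-\iota}$ bounds the failure probability, then
$$\phi(k,d)\le2\cdot4^k\phi(k-1,d)+K(q+1)^2\phi(k,d-1)+2K^2,$$
with $\phi(0,d)=\phi(k,0)=0$. Since $q+1\le K$, this gives (a). ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 Weighted paths as MDPs

Take a deterministic transition structure with $m\le H/2$ steps and a weight $w\in[0,1/2]$ on each action. We turn it into an MDP as follows. An action makes its transition with probability $e^{-(1-w)/H}$, and otherwise leads to an absorbing state with no reward. A trajectory that survives the first $m$ steps earns reward one at each remaining step.

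If $Z$ is the largest weight of a path from the initial state, the optimal value is
$$(H-m)\,e^{(Z-m)/H}.\tag{11}$$
Its derivative in $Z\ge0$ exceeds $1/4$. An $\epsilon$-accurate estimate of $Q^\star$ therefore determines $Z$ to within $4\epsilon$. The KL divergence between single samples at weights $0$ and $\mu$ is at most $C\mu^2/H$.

A *gadget* is such a structure whose paths all start and end at a main state, together with two distributions on its weights, indexed by a sign $b=\pm1$. We require
$$\mathbb E_bZ=z+b\Delta,\qquad \operatorname{Var}_bZ\le\Delta^2/100$$
for some $z$ and $\Delta>0$. Let $b$ be uniform. For a procedure that takes $N$ samples, let $M$ be the posterior mean of $b$ when it stops. The gadget has *rate* $\rho$ if
$$\mathbb EM^2\le\rho\,\mathbb EN\quad\text{for every procedure.}$$
If $\mathbb P_\pm$ are the laws of the transcript, then $\mathbb EM^2\le\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$. This is at most their KL divergence in either order.

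The *base gadget* has one step, one state and $A$ actions. Under $b=-1$, all weights vanish. Under $b=+1$, one uniformly random action has weight $\mu$. Then $\Delta=\mu/2$, and convexity of $\mathrm{KL}(\mathbb P_-\|\cdot)$ gives the rate $C\mu^2/(AH)$.

#### 5.3.2 Amplification

**Lemma 3.** *Let $\ell\ge1$, $n=4^{\ell+8}$ and $n'\ge n$. From a gadget with parameters $(m,\Delta,\rho)$, one can build a gadget with one more state and*
$$m'=n'(nm+1),\qquad \frac{\Delta'}{m'}\ge2^{-\ell-5}\frac\Delta m,\qquad \rho'\le\frac{C\,4^{-\ell}}{\ell}\,\rho .$$

The factor $1/\ell$ is the gain. We hide the signal at $\ell$ different magnitudes, and the effort needed to detect one magnitude is largely wasted on the others.

*Proof.* A *group* begins with a step of weight zero that offers two routes. One passes through $n$ copies of the gadget in series. The other uses the new state and has total weight $nz$, spread evenly. The value of a group is
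$$nz+n\Delta\,\Gamma,\qquad \Gamma=\Big(\frac1{n\Delta}\sum_{i=1}^n(Z_i-z)\Big)_+ .$$

Each group has a hidden bias $\xi$, given which its copies are independent and their signs have mean $\xi$. The new gadget consists of $n'$ groups in series, independent given the new sign $b$. Put $\beta_j=2^{j-\ell-1}$. The bias is symmetric, with
$$\mathbb P_b(|\xi|=2^{-j})=\frac{1+b\beta_j}{2\ell}\quad(1\le j\le\ell),$$
and equals zero otherwise.

**The gap.** Given $\xi$, the quantity inside the positive part has mean $\xi$ and variance at most $2/n$. Hence
$$\mathbb E\big[\Gamma\,\big|\,|\xi|=2^{-j}\big]-\mathbb E[\Gamma\mid\xi=0]\ge2^{-j-1}-\sqrt{2/n}\ge2^{-j-2}.$$
Summing with weights $\beta_j/(2\ell)$ gives $\Delta'\ge n'n\Delta\,2^{-\ell-4}$. Since $\mathbb E_b\Gamma^2\le1$, the new value has variance at most $n'n^2\Delta^2\le\Delta'^2/100$.

**The rate of one group.** Fix a procedure acting on one group. Let $\mathbb Q_0$ be the law of its transcript when $\xi=0$, and $\mathbb Q_j$ the law when $|\xi|=2^{-j}$.

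Under $\mathbb Q_0$, let $M_i$ be the running posterior mean of the sign of copy $i$. The likelihood factors over copies, so the posterior is a product measure and
$$\mathcal L_j:=\frac{d\mathbb Q_j}{d\mathbb Q_0}=\frac12\prod_i(1+2^{-j}M_i)+\frac12\prod_i(1-2^{-j}M_i).$$

Put $X=\sum_iM_i$ and $Y=\sum_iM_i^2$, and let $R$ be the supremum of $X^2+Y$ over time. The martingales $M_i$ are orthogonal under $\mathbb Q_0$. The rate bound applies to each copy, since the other copies can be simulated. Doob's inequality therefore gives
$$\mathbb E_0R\le8\sum_i\mathbb E_0M_i^2\le8\rho\,\mathbb E_0N .\tag{12}$$

On $\{R\le4^j\}$, the bounds $e^{-4^{-j}Y}\le\mathcal L_j\le\cosh(2^{-j}X)$ give $|\mathcal L_j-1|\le4^{-j}R$.

One sample changes $X$ by at most $2$. So when $X^2+Y$ first exceeds $4^j$, we have $|X|\le2^j+2$ and $\mathcal L_j\le e^2$. This shows that $\mathbb Q_j(R>4^j)\le e^2\,\mathbb Q_0(R>4^j)$.

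Summing two geometric series,
$$\sum_j4^j\,\mathbb E_0\frac{(\mathcal L_j-1)^2}{1+\mathcal L_j}\le\mathbb E_0\sum_j\Big[4^{-j}R^2\,\mathbf 1\{R\le4^j\}+(1+e^2)4^j\,\mathbf 1\{R>4^j\}\Big]\le C\,\mathbb E_0R .\tag{13}$$

With $b$ uniform, the transcript has density $\frac1{2\ell}\sum_j(1+\mathcal L_j)\ge\frac12$ with respect to $\mathbb Q_0$. The posterior mean of $b$ is
$$M=\frac{\sum_j\beta_j(\mathcal L_j-1)}{\sum_j(1+\mathcal L_j)} .$$
By the Cauchy–Schwarz inequality, (12) and (13),
$$\mathbb EM^2\le\frac1{2\ell}\sum_j\beta_j^2\,\mathbb E_0\frac{(\mathcal L_j-1)^2}{1+\mathcal L_j}\le\rho_1\,\mathbb EN,\qquad \rho_1=\frac{C4^{-\ell}\rho}{\ell}.$$

**Many groups.** For one group we have $|M|\le1/2$. Hence
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\mathbb E\frac{4M^2}{1-M}\le8\rho_1\mathbb EN\le16\rho_1\mathbb E_+N .$$
For a procedure acting on all $n'$ groups, the log-likelihood ratio is a sum over groups. Apply the last bound to each group, with the others simulated under $b=+1$. The total divergence is at most $16\rho_1\mathbb E_+N\le32\rho_1\mathbb EN$. ∎

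#### 5.3.3 Completing the proof

Let $\ell$ be the largest integer with $2^{(4\ell+33)d}\le H/2$. The assumption on $d$ gives $\ell\ge\max\{1,c\log H/d\}$.

Apply Lemma 3 to the base gadget $d$ times. Use $n'=n$, except in the last application, where $n'$ is chosen to make the length $m$ lie in $[H/4,H/2]$. The quantity $(\Delta/m)^2/\rho$ starts at $cAH$, and each application multiplies it by at least $c\ell$.

All weights are proportional to $\mu$ and lie in $[0,\mu]$. Choose $\mu$ so that $\Delta=8\epsilon$. This is admissible because $\mu\le64\cdot2^{(\ell+5)d}/H\le64H^{-3/4}\le1/2$. We obtain
$$1/\rho\ \ge\ c\,(c\ell)^dAH^3/\epsilon^2 .$$

The gadget uses $d+1$ states. Place $\lfloor(S-1)/(d+1)\rfloor\ge cS/d$ copies side by side, with independent signs and a shared absorbing state.

By Chebyshev's inequality, each copy has $|Z-z-b\Delta|<\Delta/2$ with probability at least $0.96$. By (11), a procedure with accuracy $\epsilon$ thus recovers each sign with probability at least $0.86$. This forces $\mathbb E|M|\ge0.72$, and hence $\mathbb EM^2\ge1/2$. Each copy therefore receives at least $1/(2\rho)$ samples in expectation. Summing over copies, and absorbing $c/d$ into $c^d$, proves the theorem. ∎

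### 5.4 Proof of Theorem 3

Take the code in (A3), of length $\ell+1$ for a large constant $\ell$. Encode a bit by choosing a uniform codeword whose last coordinate is that bit, and deleting that coordinate. Apply this encoding recursively $d$ times, where $m=\ell^d\in(H/(2\ell),H/2]$.

Put $D=\lfloor c\ell\rfloor^d$. By induction on $d$, encodings of $0$ and of $1$ differ in at least $D$ positions. Also by induction, any fewer than $D$ positions have the same joint law for both bits. For $\ell$ and then $H$ large enough, $D\ge H^{1-\gamma/4}$.

The encodings of $1$ are the label sequences of the paths in a layered graph of width at most $2^{\ell d}\le H^\ell$ and out-degree at most two. Indeed, a state need only record, at each level, the bits decoded so far in the current block.

At each state, assign half of the actions to each outgoing edge, duplicating the edge if there is only one. Let $y$ be a random encoding of a uniform bit. If an edge in layer $i$ has label $y_i$, give one uniformly random action of that edge the weight $\mu=10\epsilon/D$. These choices are independent across edges, and all other weights are zero.

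If the bit is $1$, then $Z=\mu m$. If it is $0$, then $Z\le\mu m-10\epsilon$. By (11), the procedure recovers the bit with probability $0.9$.

Let $n=\lfloor H/\mu^2\rfloor$. For one edge, compare the law of the first $n$ samples of its actions with their law under zero weights. The $\chi^2$-divergence is at most
$$\frac{(1+C\mu^2/H)^n-1}{\lfloor A/2\rfloor}\le\frac CA .$$
There are at most $H^{\ell+1}$ edges. So if $A\ge CH^{\ell+1}$, then for every $y$ the first $n$ samples of all layers are jointly within total variation $0.1$ of the zero-weight law.

Now simulate the procedure, drawing these samples from the zero-weight law. Read $y_i$ only when layer $i$ is requested for the $(n+1)$-st time, and continue that layer from its conditional law.

Suppose that the expected number of requests is at most $nD/10$. By Markov's inequality, the simulation recovers the bit with probability at least $0.7$ while reading fewer than $D$ positions. This is impossible. The expected sample size is therefore at least
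$$SA\,nD/10\ \ge\ c\,SAHD^3/\epsilon^2\ \ge\ SAH^{4-\gamma}/\epsilon^2 .\qquad∎$$

## 6 Discussion

With few states, the bias that maximization accumulates over time can be removed at subpolynomial cost by randomizing the allocation. With about $\log H$ states, it cannot be removed at such a cost by any method.

Several questions remain open.

- For large $S$ and unrestricted sampling, we show only that the horizon exponent lies in $[3+c,4]$, and our constant $c$ is very small.
- For fixed $S$, the overhead is at least $c_S(\log H)^{S-2}$ and at most $\exp\{O(\sqrt{\log H\log\log H})\}$ when $A$ and $1/\epsilon$ are polynomial in $H$. We do not know whether it is polylogarithmic.
- The quantity $\mathcal V$ maximizes over all policies, so Theorem 1 is instance-dependent but not instance-optimal.
- Our procedure is designed for sample complexity. Its running time is exponential in $S$ or worse, and its constants are not practical.

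## Appendix A: Auxiliary lemmas

**(A1)** ([18, Theorem 10].) For $n\ge2$ i.i.d. variables in $[0,H]$, the sample and population standard deviations differ by at most $H\sqrt{2\iota/(n-1)}$, except with probability $2e^{-\iota}$.

**(A2)** Let $\xi_i$ be martingale differences with $|\xi_i|\le1/\beta$ and conditional variances $v_i$. Then $|\sum\xi_i|\le\beta\sum v_i+\iota/\beta$, except with probability $2e^{-\iota}$. This follows from Markov's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$.

**(A3)** (Gilbert–Varshamov.) For every large $\ell$, some binary linear code of length $\ell+1$ has distance and dual distance both greater than $c\ell+1$. A random linear code of rate close to $1/2$ has this property.

**(A4)** ([10, Lemma 1], with Bernstein's bound on polynomial approximation of $|x|$.) For every even $k\ge2$, there are two symmetric distributions on $[-1,1]$ whose first $k$ moments agree and whose mean absolute values differ by at least $c/k$.

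## Appendix B: Proof of Proposition 1

Use the construction (11) with one non-absorbing state, two actions and $m=\lfloor H/2\rfloor$.

**(a)** At each step, independently give a uniformly random action the weight $\mu=50\epsilon/m$, and give the other action weight zero. An $\epsilon$-optimal policy chooses wrongly at no more than $m/10$ steps. The procedure's expected fraction of wrong choices is thus at most $0.2$.

Let $M_i$ be the posterior mean of the sign indicating the better action at step $i$. Then $\sum_i\mathbb E|M_i|\ge0.6m$, so $\sum_i\mathbb EM_i^2\ge0.36m$. As in Section 5.3.1, $\mathbb EM_i^2\le(C\mu^2/H)\,\mathbb EN_i$, where $N_i$ counts the samples at step $i$. Hence $\mathbb EN\ge cmH/\mu^2\ge cH^4/\epsilon^2$.

**(b)** If the total sample size is $N$, at least $m/2$ steps receive at most $n=2N/m$ samples. At each such step, give the second action the survival probability $e^{-1/H}(1+w_i/H)$, where $|w_i|\le\mu$. All other actions have weight zero. Then $|Z-\sum_i(w_i)_+|\le\mu^2$.

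Let $k=2\lceil\log_2H\rceil$ and $\mu=Ck\epsilon/H$. Draw the $w_i/\mu$ independently from one of the two distributions in (A4). The two means of $\sum_i(w_i)_+$ differ by at least $cH\mu/k$, while its standard deviation is at most $\mu\sqrt H$. For large $C$ and $H$, an $\epsilon$-accurate estimate therefore distinguishes the two priors with probability at least $0.8$.

At one step, the likelihood ratio against $w_i=0$ is $\prod_{l}(1+w_iY_l)$, with at most $n$ factors. The $Y_l$ are independent and centered, and $\mathbb EY_l^2\le1/H$. Expand the product and use orthogonality. The two mixture densities have squared $L^2$-distance at most $4\sum_{j>k}(n\mu^2/H)^j$.

If $n\mu^2/H\le1/4$, the total variation distance over all steps is at most $m2^{-k}\le1/H$, which is a contradiction. Thus $N\ge mH/(8\mu^2)\ge cH^4/(\epsilon^2\log^2H)$. ∎
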